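# Black Box Estimators Are Universal for Domain Adaptation under Label Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for label shift usually start from a black box predictor with an invertible confusion matrix. We show that this starting point costs essentially nothing in target samples. Consider any algorithm that estimates the target distribution of $k$ labels to $\ell_1$ error $\epsilon\le c/\sqrt{\log k}$ from $m$ unlabeled samples. Using source data alone, we turn it into a soft classifier whose plain confusion matrix estimator has error $O(\epsilon\sqrt{m/n_q})$, for every shift and every target sample size $n_q$. The constant is absolute, and nothing is assumed about the class-conditional distributions. The reduction runs in polynomial time, and its source sample size is linear in the sample sizes of the original algorithm. For the mean squared error of sufficiently accurate weight estimators, we improve the constant to $1+\eta$ for any $\eta>0$. Finally, we show that the target risk of any learner is matched, at every shift and with the same target samples, by a black box corrected with regularized weights.

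## 1 Introduction

A classifier is often trained on one population and used on another in which the classes occur with different frequencies. If the distribution of the inputs within each class stays the same, the change is called a *label shift*. The learner has labeled samples from the source and only unlabeled samples from the target.

The standard correction trains a predictor on the source, averages its outputs on the target, and inverts its confusion matrix to obtain importance weights (Lipton et al., 2018). Azizzadenesheli et al. (2019) regularized this estimator and proved a generalization bound for the reweighted classifier. Their method, RLLS, requires a *decent* black box, meaning one with an invertible confusion matrix. Their bounds deteriorate as the smallest singular value of that matrix decreases.

This recipe is very restrictive. The predictor never sees the target, and the whole target sample is reduced to $k$ averages. A general algorithm may compare target points with one another, retrain a representation on them, or feed the entire sample to a neural network. Asymptotic efficiency theory does not rule out a large gain from doing so. It compares estimators to an optimal score that, in high dimensions, may be impossible to learn with the available data or time.

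Three questions therefore remain. Can the shift be estimated when no decent black box can be learned? How many target samples can a general algorithm save? Can it produce a better classifier than a reweighted black box?

We answer these questions with three reductions, each valid for arbitrary class-conditional distributions.

1. Any sufficiently accurate estimator of the target label distribution can be distilled into one decent black box that matches its worst-case $\ell_1$ error up to an absolute constant (Theorem 1). The constant does not grow with the number of classes, and the reduction runs in polynomial time. This is our main result.
2. For the mean squared error of the weights, the loss is only a factor $1+\eta$ (Theorem 2).
3. The target risk of any learner is matched at every shift by a black box with data-driven regularized weights (Theorem 3). This reduction uses polynomially many source samples, but its running time is exponential in the number of classes.

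Thus, when source data are plentiful, any substantial improvement over the black box method can itself be converted into a better black box.

## 2 Distilling a black box from any algorithm

Let $P_1,\dots,P_k$, with $k\ge2$, be unknown class-conditional distributions on a standard Borel space $\mathcal X$. Write $\Delta$ for the probability simplex, $P_a=\sum_y a_yP_y$ for $a\in\mathbb R^k$, and $Pf=\int f\,dP$. The source label distribution $p$ is known and has positive entries. Target inputs are drawn from $P_q$ for an unknown $q\in\Delta$. The importance weights are $w_y=q_y/p_y$, and we identify an estimate $\hat q$ with $\hat w_y=\hat q_y/p_y$.

An *$(n,m)$-algorithm* $A$ is any randomized procedure that reads $n$ independent source samples per class and $m$ independent target samples. This includes procedures that read an i.i.d. source sample of size $n$. We use $A$ only as a subroutine. Source sample counts for our reductions are per class and in expectation. Running time counts calls to $A$ and operations on real numbers. The notation $\tilde O$ hides powers of $\log(k/\delta)$, where $\delta\in(0,1/2)$ is a failure probability.

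**Black box weight estimation.** For bounded $g:\mathcal X\to\mathbb R^k$, let $M_g$ be the matrix with columns $P_1g,\dots,P_kg$. A black box is a soft classifier $h_0:\mathcal X\to\Delta$. Its confusion matrix is $M_{h_0}\mathrm{diag}(p)$, and it is decent if this matrix is invertible.

Since $P_qh_0=M_{h_0}q$, the black box estimator is
$$\hat q=\widehat M^{-1}\,\frac1{n_q}\sum_{j=1}^{n_q}h_0(X_j). \tag{1}$$
Here the $X_j$ are target samples, and $\widehat M$ is the empirical version of $M_{h_0}$ on $n_0$ fresh samples per class. If $\widehat M$ is singular, we set $\hat q=p$. The RLLS objective has the same solution whenever its penalty is below the smallest singular value of the empirical confusion matrix.

We measure the quality of a decent black box through $g=M_{h_0}^{-1}h_0$:
$$V_1(h_0)=\sup_{q\in\Delta}\Big(\sum_i\sqrt{\mathrm{Var}_{P_q}(g_i)}\Big)^2,\qquad V_2(h_0)=\sup_{q\in\Delta}\sum_i\frac{\mathrm{Var}_{P_q}(g_i)}{p_i^2}.$$

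**Lemma 1.** *In each case below there is an event $\mathcal E$ of probability at least $1-\delta$, determined by the source sample, such that the bound holds for all $q\in\Delta$ and $n_q\ge1$.*

1. *If $n_0\ge4kV_1/\delta$, then $\mathbb E[\|\hat q-q\|_1^2\,\mathbb 1_{\mathcal E}]\le4V_1\,(1/n_q+1/n_0)$.*
2. *If $\zeta\in(0,1)$ and $n_0\ge V_2/(\zeta^2\delta)$, then $\mathbb E[\|\hat w-w\|_2^2\,\mathbb 1_{\mathcal E}]\le(1-\zeta)^{-2}V_2\,(1/n_q+1/n_0)$.*

The proof is a standard variance calculation (Appendix A.2). To match an algorithm that has error $\epsilon$ with $m$ target samples, we therefore need a black box with $V_1$ or $V_2$ about $m\epsilon^2$.

### 2.1 Universal weight estimation

**Theorem 1 (Universality of black box estimation).** *There are absolute constants $c,C>0$ with the following property. Suppose an $(n,m)$-algorithm $A$ satisfies*
$$\sup_{q\in\Delta}\mathbb E\|\hat q_A-q\|_1\le\epsilon\le\frac c{\sqrt{\log k}}.$$
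*Then, with probability at least $1-\delta$, Algorithm 1 returns a decent black box with*
$$V_1(h_0)\le C\,m\epsilon^2\le m\qquad\text{and}\qquad\sigma_{\min}(M_{h_0})\ge\frac1{k^2m}.$$
*It uses no target data and $\tilde O(kn+k^2m)$ source samples per class. Training and evaluating $h_0$ take time $\mathrm{poly}(k,n,m,\log(1/\delta))$.*

The proof is in Appendices A.3 and A.4. We point out three consequences.

First, the reduction knows nothing about $P_1,\dots,P_k$. On any family of distributions where $A$ works, estimator (1) works as well, up to an absolute constant. For fixed $k$ and $\delta$, training uses $O(n+m)$ source samples.

Second, $A$ has a guarantee at a single target sample size, whereas $h_0$ gives error $O(\epsilon\sqrt{m/n_q+m/n_0})$ at all of them. In particular, a method that works only on large target samples yields one for the low sample regime $n_q\ll m$.

Third, the assumption made by RLLS is necessary. The shift can be estimated to arbitrary inverse-polynomial accuracy in polynomial time if and only if a black box with inverse-polynomial $\sigma_{\min}(M_{h_0})$ can be learned in polynomial time. One direction is Theorem 1. The other follows from Lemma 1, because $V_1\le k/\sigma_{\min}(M_{h_0})^2$. Drawing a label from $h_0(x)$ gives a randomized hard classifier with the same confusion matrix.

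> **Algorithm 1: Black box distillation** (parameters are specified in Appendix A.4)
>
> **Input:** the algorithm $A$, source samples, $\epsilon$, $\delta$.
>
> 1. For $t=1,\dots,\lceil k\log k\rceil$:
>    1. Choose a label distribution $q_t$ by multiplicative weights, and set $g=0$.
>    2. Repeat $O(\log k)$ times:
>       - Draw a pool of source samples. Subsample it to simulate shifts near $q_t$, with Gaussian perturbations shaped like the current error of $g$.
>       - Let $G(x)$ be the rescaled average change in the clipped output of $A$ when $x$ is added to a simulated sample.
>       - Estimate $M_G$ by $\hat J$ on fresh data. Set $g\leftarrow G+(I-\hat J)g$, and update a certificate for the error of $g$.
>    3. If the certificate is too large, redo this round. Otherwise set $g_t=g$.
> 2. Return the average of the $g_t$, mapped affinely into $\Delta$.

Three ideas make this work.

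- **Subsampling.** The influence of one point on $A$ can be dominated by its interactions with other points. Subsampling damps interactions of order $j$ by $2^{-j}$. A pool of only $O(m)$ points then controls both the variance of $G$ and its class-conditional means.
- **Shaped perturbations.** With many classes, no single perturbation inside the simplex need reveal all directions well. We shape the perturbation like the current error, so that the update contracts exactly that error. This removes the dependence of the constant on $k$.
- **Multiplicative weights.** Second moments are linear in $q$. We can therefore combine the local predictors into one that works for all shifts, without searching the simplex.

We have not optimized $C$, and it is large. For the weight error used by Azizzadenesheli et al. (2019), the constant tends to one.

**Theorem 2 (Sharp constant).** *There is an absolute constant $c>0$ with the following property. Let $\eta\in(0,1)$, and suppose an $(n,m)$-algorithm satisfies*
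$$\sup_{q\in\Delta}\mathbb E\|\hat w_A-w\|_2^2\le\epsilon^2,\qquad\epsilon\le\frac{c\,\eta^3}{\sqrt{\log(k/\eta)}}.$$
*Then, from $(n+m)\,\mathrm{poly}(k,1/\eta,\log(1/\delta))$ source samples per class and in polynomial time, one can train a black box that, with probability at least $1-\delta$, is decent and satisfies*
$$V_2(h_0)\le(1+\eta)\,m\epsilon^2.$$

The proof is in Appendix A.5.

### 2.2 Generalization bound and arbitrary learners

Fix a loss $\ell:[k]^2\to[0,1]$, and let $\mathcal L(h)$ be the target risk of a classifier $h$. For a hypothesis class $\mathcal H$, let $h^*$ minimize $\mathcal L$ over $\mathcal H$. Let $\hat h_{\hat w}$ minimize the $\hat w$-weighted empirical loss on $n'$ fresh i.i.d. source samples. Write $\mathcal R_{n'}(\mathcal G)$ for the Rademacher complexity of $\mathcal G=\{(x,y)\mapsto w_y\ell(y,h(x)):h\in\mathcal H\}$.

**Corollary 1 (Generalization bound).** *Under the assumption of Theorem 1, compute $\hat w$ by (1) with the distilled black box and $n_0\ge4km/\delta$. For every $q$, $n_q$ and $\mathcal H$,*
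$$\mathbb E\,\mathcal L(\hat h_{\hat w})-\mathcal L(h^*)\le2\mathcal R_{n'}(\mathcal G)+O\Big(\epsilon\sqrt{\frac m{n_q}+\frac m{n_0}}\Big)+2\delta.$$

The proof is in Appendix A.6. The bound has the form of the RLLS bound. Its second term now depends on the accuracy of any estimator we choose, in place of the conditioning of a given black box.

A learner might also classify well without estimating $q$ accurately, for example when $m$ is very small. To cover this case, we regularize the weights with a prior $\pi$ on shifts. Given a black box with positive entries and target samples $X_1,\dots,X_m$, define
$$\hat w=\frac{\mathbb E_{\pi}\big[w\prod_{j}\langle w,h_0(X_j)\rangle\big]}{\mathbb E_{\pi}\big[\prod_{j}\langle w,h_0(X_j)\rangle\big]},\qquad\hat h(x)\in\arg\min_{a\in[k]}\sum_y\hat w_y\,h_0(x)_y\,\ell(y,a). \tag{2}$$
This is the correction of Saerens et al. (2002), applied with posterior mean weights. The amount of shrinkage is determined by the data.

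**Theorem 3 (Regularized weights match every learner).** *Let $A$ be any $(n,m)$-algorithm that outputs a classifier $\hat h_A$, and let $\eta\in(0,1)$. There is a randomized procedure that computes $(h_0,\pi)$ from source data alone such that rule (2), run on $m$ target samples, satisfies*
$$\mathbb E\,\mathcal L(\hat h)\le\mathbb E\,\mathcal L(\hat h_A)+\eta\qquad\text{for all }P_1,\dots,P_k\text{ and all }q\in\Delta.$$
*It uses $\mathrm{poly}(k,n,m,1/\eta)$ source samples and time $\mathrm{poly}(n,(2m/\eta)^k)$.*

The proof is in Appendix A.7.

## 3 Related work

**Label shift.** Confusion matrix corrections were used by Saerens et al. (2002) and Forman (2008). Lipton et al. (2018) and Azizzadenesheli et al. (2019) gave finite sample analyses. Azizzadenesheli (2020) and Dussap et al. (2023) extended them to general feature maps, and Garg et al. (2020) analyzed maximum likelihood with a calibrated predictor. These bounds depend on the conditioning of a predictor or feature map that is supplied in advance. Semiparametric treatments (Chow, 2022; Tian et al., 2023) are asymptotic with $k$ fixed, and Maity et al. (2022) obtain minimax rates under smoothness assumptions.

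The quantification literature argues that estimating class proportions should be easier than classifying (Esuli et al., 2023). Theorem 1 limits this advantage, since an accurate quantifier always contains a predictor that does the same job. We are not aware of an earlier comparison between black box estimation and arbitrary algorithms on arbitrary distributions.

**Classifier-based tests and linear estimators.** Gerber et al. (2023) prove that classifier accuracy tests are minimax optimal or nearly so for several specific distribution classes. Affine estimators are nearly minimax for a linear functional over a known convex model (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Theorems 1 and 2 are constructive, vector-valued counterparts in which the model is available only through samples.

**Indistinguishability.** The closest reductions are those of Marcussen et al. (2025) and Dwork and Tankala (2025). They describe efficient tests between two product distributions through predictors that look at one sample at a time. Our Theorem 3 uses the same underlying method, namely the regularity lemma and outcome indistinguishability (Trevisan et al., 2009; Dwork et al., 2021), in an online form (Vadhan and Zheng, 2013). It combines this method with the complete class principle of Wald (1950). Theorems 1 and 2 use a different argument, which gives a source sample size linear in $m$ and the explicit estimator (1).

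**Techniques.** The function $G$ is a smoothed Hájek projection (Hájek, 1968). Integration by parts against a prior is the mechanism of the van Trees inequality (Gill and Levit, 1995). The damping effect of subsampling underlies Mehler's formula for Poisson processes (Last and Penrose, 2017) and is related to the stability of bagging (Soloff et al., 2024). The update of $g$ is a form of iterative refinement for linear systems.

## 4 Discussion

Under exact label shift and with abundant source data, the number of target samples needed is governed by the best black box that can be learned. Theorems 1 and 2 also preserve polynomial running time, so this conclusion about weight estimation holds for efficient algorithms as well as unrestricted ones.

The results have limits. The reductions use at least on the order of $m$ labeled samples, even if $A$ used far fewer. They therefore leave room for unlabeled data to compensate for scarce labels. The source overhead in Theorem 1 is polynomial in $k$, and we do not know its optimal order. That theorem also requires $A$ to be accurate for all shifts, and it makes no claim when $\epsilon>c/\sqrt{\log k}$. Theorem 3 needs neither condition, but it takes time exponential in $k$.

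The constructions are meant as reductions, and we have not evaluated them empirically. It remains open whether comparable statements hold when the class-conditional distributions drift.

## References

- K. Azizzadenesheli. Importance weight estimation and generalization in domain adaptation under label shift. arXiv:2011.14251, 2020.
- K. Azizzadenesheli, A. Liu, F. Yang, A. Anandkumar. Regularized learning for domain adaptation under label shifts. ICLR, 2019.
- B. T. W. Chow. A semiparametric efficient approach to label shift estimation and quantification. arXiv:2211.04274, 2022.
- D. Donoho, R. Liu. Geometrizing rates of convergence, III. *Annals of Statistics*, 1991.
- B. Dussap, G. Blanchard, B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.
- C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.
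- C. Dwork, P. Tankala. Efficient and private property testing via indistinguishability. arXiv:2511.03653, 2025.
- A. Esuli, A. Fabris, A. Moreo, F. Sebastiani. *Learning to Quantify*. Springer, 2023.
- G. Forman. Quantifying counts and costs via classification. *Data Mining and Knowledge Discovery*, 2008.
- Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.
- S. Garg, Y. Wu, S. Balakrishnan, Z. Lipton. A unified view of label shift estimation. NeurIPS, 2020.
- P. Gerber, Y. Han, Y. Polyanskiy. Minimax optimal testing by classification. COLT, 2023.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Annals of Mathematical Statistics*, 1968.
- A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 2009.
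- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.
- S. Maity, Y. Sun, M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. *JMLR*, 2022.
- C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC, 2025.
- M. Saerens, P. Latinne, C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 2002.
- J. Soloff, R. Barber, R. Willett. Bagging provides assumption-free stability. *JMLR*, 2024.
- Q. Tian, X. Zhang, J. Zhao. ELSA: Efficient label shift adaptation through the lens of semiparametric models. ICML, 2023.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
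- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- S. Vadhan, C. Zheng. A uniform min-max theorem with applications in cryptography. CRYPTO, 2013.
- A. Wald. *Statistical Decision Functions*. Wiley, 1950.

## A Proofs

### A.1 Standard tools

We write $\mathbf u=\mathbf 1/k$, $e_y$ for the standard basis vectors, $\gamma$ for the standard Gaussian measure on $\mathbb R^k$, and $\mathrm{clip}$ for the projection onto $[-1,1]$. Unmarked vector norms are Euclidean. For a function $f$ of a finite multiset $\xi$, let $D_xf(\xi)=f(\xi+x)-f(\xi)$ and $D^j=D_{x_1}\cdots D_{x_j}$.

**(T1) Fock isometry** (Last and Penrose, 2017, Chapter 18). If $\xi$ is a Poisson process with finite intensity $\Lambda$ and $\mathbb Ef(\xi)^2<\infty$, then
$$\mathbb Ef(\xi)^2=\sum_{j\ge0}\frac1{j!}\int\big(\mathbb ED^jf(\xi)\big)^2\,d\Lambda^j.$$
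The term $j=0$ is $(\mathbb Ef(\xi))^2$.

**(T2) Perturbation formula** (ibid., Chapter 19). If $f$ is bounded and $\xi$ has intensity $\lambda P_a$ with $a>0$, then $\mathbb Ef(\xi)$ is smooth in $a$, and
$$\partial_{a_y}\mathbb Ef(\xi)=\lambda\int\mathbb ED_xf(\xi)\,P_y(dx).$$

**(T3) Multiplicative weights** (Freund and Schapire, 1999). Let $c_1,\dots,c_\nu\in[0,B]^N$, let $\theta>0$, and let $\pi_t(y)\propto\exp(\theta\sum_{s<t}c_s(y)/B)$. Then
$$\max_y\sum_tc_t(y)\le\frac{B\log N}\theta+\frac{e^\theta-1}\theta\sum_t\langle\pi_t,c_t\rangle.$$

**(T4) Matrix Chernoff bound** (Tropp, 2012). Take $N$ i.i.d. positive semidefinite $k\times k$ matrices with mean $I$ and norm at most $B$. Their average is $\succeq I/2$ with probability at least $1-ke^{-N/(8B)}$.

**(T5) Two-point bound.** Every $(n,m)$-algorithm has $\sup_q\mathbb E\|\hat q_A-q\|_1\ge t:=1/(8\sqrt m)$. To see this, take $q_\pm=(\frac12\pm t,\frac12\mp t,0,\dots,0)$. These are at $\ell_1$ distance $4t$, and $\mathrm{KL}(q_+\|q_-)\le4/(15m)$. By data processing and Pinsker's inequality, the two laws of the data are within total variation $1/2$. The two risks therefore sum to at least $2t$.

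### A.2 Proof of Lemma 1

Estimator (1) is unchanged if $h_0$ is replaced by $g=M_{h_0}^{-1}h_0$, for which $M_g=I$. When $\widehat M$ is invertible,
$$\hat q-q=\widehat M^{-1}\xi,\qquad\xi=\frac1{n_q}\sum_jg(X_j)-\widehat Mq.$$
The vector $\xi$ is centered, and
$$\mathbb E\xi_i^2=\frac{\mathrm{Var}_{P_q}(g_i)}{n_q}+\sum_y\frac{q_y^2\,\mathrm{Var}_{P_y}(g_i)}{n_0}\le\mathrm{Var}_{P_q}(g_i)\Big(\frac1{n_q}+\frac1{n_0}\Big).$$

For part 1, Minkowski's inequality gives $\mathbb E\|\xi\|_1^2\le V_1(1/n_q+1/n_0)$. It also shows that each column of $\widehat M-I$ has expected squared $\ell_1$ norm at most $V_1/n_0$. Hence $\mathcal E=\{\|\widehat M-I\|_{1\to1}\le1/2\}$ has probability at least $1-4kV_1/n_0$. On this event, $\|\widehat M^{-1}\|_{1\to1}\le2$.

For part 2, the matrix $\mathrm{diag}(p)^{-1}(\widehat M-I)\mathrm{diag}(p)$ has expected squared Frobenius norm at most $\sum_yp_y^2V_2/n_0\le V_2/n_0$. Let $\mathcal E$ be the event that this norm is at most $\zeta$. On $\mathcal E$ we have $\|\hat w-w\|\le(1-\zeta)^{-1}\|\mathrm{diag}(p)^{-1}\xi\|$. ∎

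### A.3 Linearizing a statistic

Fix $\lambda\ge1$, $b>0$, a positive vector $s$, and a $k\times k$ matrix $L$ whose rows satisfy $\|L_y\|\le s_y$. Fix $a_0\ge(b+2)s$, put $a^\pm=a_0\pm(b+1)s$, and assume $\|a^+\|_1\le2$. Define
$$a(z)=a_0+Lz,\qquad Z=\Big\{z:\max_y\frac{|\langle L_y,z\rangle|}{s_y}\le b+1\Big\},$$
$$\chi(z)=\min\Big\{1,\Big(b+1-\max_y\frac{|\langle L_y,z\rangle|}{s_y}\Big)_+\Big\}.$$
The cutoff $\chi$ is 1-Lipschitz, vanishes outside $Z$, and satisfies $\int\chi\,d\gamma\ge1-2ke^{-b^2/2}$. On $Z$ we have $s\le a^-\le a(z)\le a^+$. Let $\xi_z$ denote a Poisson process with intensity $\lambda P_{a(z)}$.

**Lemma 2 (Linearization).** *Let $T$ be a randomized statistic of a finite multiset with values in $[-1,1]$. Let $\phi:\mathbb R^k\to\mathbb R$ be Lipschitz and bounded on $Z$, and put*
$$\beta=\int_Z\mathbb E\big(T(\xi_z)-\phi(z)\big)^2\,d\gamma(z).$$
*For any $\tau>0$, using at most $4\lambda$ labeled samples in expectation, one can construct a random function $u:\mathcal X\to[-2,2]$ with*
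$$\lambda\,\mathbb E\,P_{a^-}u^2\le\beta+\tau, \tag{3}$$
$$\mathbb E\Big\|\lambda\sum_y(P_yu)L_y-\int\chi\nabla\phi\,d\gamma\Big\|^2\le10\beta+\tau. \tag{4}$$
*Evaluating $u$ takes $2\lceil16\lambda^2/\tau\rceil$ calls to $T$. If $T$ reads a source sample of its own, one such sample serves for all calls.*

**Proof.** Condition on the source sample of $T$, if there is one. The bounds are affine in $\beta$, so we may average over this sample at the end. Let $\bar T$ be the average of $T$ over its remaining randomness, and let $v(z)=\mathrm{Var}\,\bar T(\xi_z)$. Then $\int_Zv\,d\gamma\le\beta$.

*Construction.* Draw a labeled Poisson pool $\Pi$ with intensity $\Lambda(dx,y)=2\lambda a_y^+P_y(dx)$. For $z\in Z$, keep each point of class $y$ independently with probability
$$\rho_y(z)=\frac{a_y(z)}{2a_y^+}\le\frac12,$$
and erase the labels. The result has the law of $\xi_z$, because $\sum_y\rho_y\Lambda(dx,y)=\lambda P_{a(z)}(dx)$. Define
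$$F_z=\mathbb E[\bar T(\xi_z)\mid\Pi],\qquad u_z(x)=\mathbb E[D_x\bar T(\xi_z)\mid\Pi],\qquad u^*=\int\chi(z)u_z\,d\gamma(z).$$

A point $(x,y)$ added to $\Pi$ survives with probability $\rho_y$. Iterating this observation gives, for every bounded $f$,
$$\mathbb E\,D^j_{(x_1,y_1),\dots,(x_j,y_j)}\,\mathbb E[f(\xi_z)\mid\Pi]=\Big(\prod_{l\le j}\rho_{y_l}\Big)\,\mathbb ED^j_{x_1,\dots,x_j}f(\xi_z). \tag{5}$$
Put $t_j=\mathbb ED^j\bar T(\xi_z)$ and $v_j=\frac1{j!}\int t_j^2\,d(\lambda P_{a(z)})^j$. By (T1), $\sum_{j\ge1}v_j=v(z)$.

*Second moment.* Apply (T1) to $u_z(x)$ as a function of $\Pi$. Use (5) and $\rho_y^2\le\rho_y/2$, and then integrate over $x$. This gives
$$\lambda\,\mathbb E\,P_{a(z)}u_z^2\le\sum_{j\ge0}(j+1)2^{-j}v_{j+1}\le v(z).$$
Jensen's inequality and $a^-\le a(z)$ now yield $\lambda\,\mathbb E\,P_{a^-}(u^*)^2\le\beta$.

*Class-conditional means.* Let $S_z=\lambda\sum_y(P_yu_z)L_y$. We compare $S_z$ with $\nabla F_z$, where gradients are in $z$.

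For a fixed pool, $F_z$ is a polynomial in $a(z)$. Its gradient is bounded on $Z$ by a constant times $|\Pi|$. Thus $\nabla F_z$ is square integrable, and $\nabla$ commutes with $\mathbb ED^j$. By (5) and (T2),
$$\mathbb ED^j\nabla F_z=t_j\,\nabla\prod_l\rho_{y_l}+\Big(\prod_l\rho_{y_l}\Big)\lambda\sum_yL_y\int t_{j+1}(x_1,\dots,x_j,x)\,P_y(dx).$$
By (5), the second term is exactly $\mathbb ED^jS_z$.

For the first term, $\|\nabla\log\rho_y\|=\|L_y\|/a_y(z)\le1$, so
$$\Big\|\nabla\prod_l\rho_{y_l}\Big\|^2\le j^22^{-j}\prod_l\rho_{y_l}.$$
Applying (T1) to each coordinate of $\nabla F_z-S_z$ gives
$$\mathbb E\|\nabla F_z-S_z\|^2\le\sum_{j\ge1}j^22^{-j}v_j\le\tfrac98\,v(z). \tag{6}$$

Next, the function $\chi(z)(F_z-\phi(z))$, extended by zero outside $Z$, is Lipschitz. Gaussian integration by parts gives
$$\int\chi\,\nabla(F_z-\phi)\,d\gamma=\int(z\chi-\nabla\chi)(F_z-\phi)\,d\gamma.$$
Use Bessel's inequality for the term with $z$, and Cauchy–Schwarz for the term with $\nabla\chi$. The norm of the right side is then at most $2(\int_Z(F_z-\phi)^2d\gamma)^{1/2}$. By Jensen's inequality, its mean square is at most $4\beta$.

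Since $\lambda\sum_y(P_yu^*)L_y=\int\chi S_z\,d\gamma$, combining this with (6) bounds the left side of (4), for $u^*$, by $(2+\sqrt{9/8})^2\beta\le10\beta$.

*Monte Carlo evaluation.* Given $\Pi$, draw and store $N=\lceil16\lambda^2/\tau\rceil$ independent copies of $z\sim\gamma$, of the subsample $\xi_z$, and of the coins of $T$. Let $u(x)$ be the average of $\chi(z)\big(T(\xi_z+x)-T(\xi_z)\big)$ over these copies. Copies with $z\notin Z$ contribute zero.

Given $\Pi$, the value $u(x)$ has mean $u^*(x)$ and variance at most $4/N$. Replacing $u^*$ by $u$ therefore adds at most $8\lambda/N\le\tau$ to the left side of (3). It adds at most $4\lambda^2\|s\|_1^2/N\le\tau$ to the left side of (4). ∎

### A.4 Proof of Theorem 1

For a positive semidefinite matrix $\Sigma$, let
$$\mathsf N(\Sigma)=\sum_i\sqrt{\Sigma_{ii}}.$$
This function is monotone and subadditive, and $\mathsf N(2\Sigma)=\sqrt2\,\mathsf N(\Sigma)$. Also, $\mathsf N(BB^\top)$ is the sum of the row norms of $B$. For matrices $W^1,\dots,W^k$ indexed by classes, write $W^q=\sum_yq_yW^y$.

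Set
$$\tau=\tfrac1{2500},\quad K=\tfrac{36}\tau,\quad b=\sqrt{2\log(2k/\tau)},\quad R=80K\epsilon,\quad\omega=20R.$$
Choose the constant $c$ so that $(2b+3)K\epsilon\le1$ and $\omega\le1$.

**Lemma 3 (One step).** *Let $q\in\Delta$, $\Sigma\succ0$ and $\delta'\in(0,1)$. From $n+O(km\log(k/\delta'))$ fresh samples per class, one can compute a function $G:\mathcal X\to\mathbb R^k$, a matrix $\hat J$, and matrices $W^1,\dots,W^k\succ0$ with the following properties, where $d_y=\hat Je_y-P_yG$.*

1. *$\mathbb E\,\mathsf N\big((I-\hat J)\Sigma(I-\hat J)^\top\big)\le\mathsf N(\Sigma)/3$ and $\mathbb E\,\mathsf N(W^q)\le13K\epsilon$.*
2. *With probability at least $1-\delta'$, $\ m^{-1}P_y(GG^\top)+d_yd_y^\top\preceq W^y$ for all $y$.*
3. *$G(x)G(x)^\top\preceq km^2W^y$ for all $x$ and $y$.*

**Proof.** In the setting of Lemma 2, take
$$\lambda=2m,\qquad L=\frac{K\epsilon}{\mathsf N(\Sigma)}\Sigma^{1/2},\qquad s_i=\|L_i\|,\qquad a_0=q+(b+2)s.$$
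Then $\|s\|_1=K\epsilon$, $a^-=q+s$ and $\|a^+\|_1\le2$.

*The statistics.* If $|\xi|\ge m$, run $A$ on $m$ points of $\xi$ chosen in random order, and set $\hat a=|\xi|\,\hat q_A/\lambda$. Otherwise set $\hat a=0$.

Let $z\in Z$ and $a=a(z)$, so that $1\le\|a\|_1\le2$. Given $|\xi_z|\ge m$, the chosen points are i.i.d. from $P_{a/\|a\|_1}$ and independent of $|\xi_z|$. If $|\xi_z|<m$, then $\|a\|_1\le2\big|\,|\xi_z|/\lambda-\|a\|_1\big|$. Together with (T5), these facts give
$$\mathbb E\|\hat a-a\|_1\le2\epsilon+2\,\mathbb E\big|\,|\xi_z|/\lambda-\|a\|_1\big|\le2\epsilon+\frac2{\sqrt m}\le18\epsilon.$$

For each coordinate $i$, apply Lemma 2 to
$$T_i=\mathrm{clip}\Big(\frac{\hat a_i-a_{0,i}}{s_i}\Big),\qquad\phi_i(z)=\mathrm{clip}\Big(\frac{\langle L_i,z\rangle}{s_i}\Big).$$
Denote the resulting function by $u_i$ and the error parameter by $\beta_i$. All coordinates may share the same samples.

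Since $(T_i-\phi_i)^2\le2|\hat a_i-a_i|/s_i$, we have $\sum_is_i\beta_i\le36\epsilon=\tau K\epsilon$. Put $r_i=s_i\sqrt{\beta_i+\tau}$. By Cauchy–Schwarz,
$$\sum_ir_i\le\sqrt{2\tau}\,K\epsilon. \tag{7}$$

Let $\kappa=\gamma(|z_1|\le1)>2/3$. Then $\int\chi\nabla\phi_i\,d\gamma=\kappa_iL_i/s_i$ for some $\kappa_i\in[\kappa-\tau,\kappa]$. Define $G_i=\lambda s_iu_i/\kappa$ and $J=M_G$. Lemma 2 gives
$$|G_i|\le6ms_i,\qquad\frac1m\,\mathbb E\,P_{q+s}G_i^2\le5r_i^2,\qquad\mathbb E\big\|((I-J)L)_i\big\|\le7r_i. \tag{8}$$

Let $\hat P_y$ be the empirical distribution of $n_1=\lceil16km\log(3k^2/\delta')\rceil$ fresh samples of class $y$. Define
$$\hat Je_y=\hat P_yG,\qquad W^y=4\big(m^{-1}\hat P_y(GG^\top)+36\,\mathrm{diag}(s)^2\big).$$

*Part 1.* Given $G$, the columns of $\hat J-J$ are independent and centered. Since $s_y\le1$ and $n_1\ge m$,
$$\mathbb E\big\|((\hat J-J)L)_i\big\|^2\le\frac1{n_1}\sum_ys_y^2\,\mathbb E\,P_yG_i^2\le5r_i^2.$$
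By (7) and (8), the expected sum of the row norms of $(I-\hat J)L$ is at most $(7+\sqrt5)\sqrt{2\tau}K\epsilon\le K\epsilon/3$. Rescaling $L$ gives the first claim. For the second,
$$\mathbb E\,\mathsf N(W^q)\le2\sum_i(\sqrt5\,r_i+6s_i)\le13K\epsilon.$$

*Part 2.* Condition on $G$ and fix $y$. Let $S=m^{-1}P_y(GG^\top)+36\,\mathrm{diag}(s)^2$ and $\Xi=S^{-1/2}G/\sqrt m$. Then $P_y(\Xi\Xi^\top)\preceq I$, and (8) gives $\|\Xi\|^2\le km$.

Apply (T4) to $\Xi\Xi^\top+36S^{-1/2}\mathrm{diag}(s)^2S^{-1/2}$. It shows that $W^y\succeq2S$, except with probability $ke^{-n_1/(8(km+1))}$.

By Bernstein's inequality, every coordinate of $(\hat P_y-P_y)\Xi$ is at most $(km)^{-1/2}$ in absolute value, except with probability $2ke^{-3n_1/(10km)}$. In that case $d_y^\top S^{-1}d_y\le1$, which means $d_yd_y^\top\preceq S$. A union bound over $y$ proves part 2.

*Part 3.* By (8), $GG^\top\preceq36km^2\,\mathrm{diag}(s)^2\preceq km^2W^y$. ∎

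**Contraction at one label distribution.** For bounded $g:\mathcal X\to\mathbb R^k$, we measure noise and bias together by
$$\Gamma^y(g)=m^{-1}P_y(gg^\top)+\omega^2(e_y-P_yg)(e_y-P_yg)^\top.$$
Fix $q\in\Delta$. Start from $g=0$ and certificates $\Sigma^y=\omega^2I$. In each step, apply Lemma 3 to $(q,\Sigma^q)$ and update
$$g'=G+(I-\hat J)g,\qquad(\Sigma^y)'=2W^y+2(I-\hat J)\Sigma^y(I-\hat J)^\top.$$
The new bias is
$$e_y-P_yg'=d_y+(I-\hat J)(e_y-P_yg).$$
We have $(v+v')(v+v')^\top\preceq2vv^\top+2v'v'^\top$ for all vectors $v,v'$, and $\omega\le1$. As long as the events in part 2 of Lemma 3 hold, induction therefore gives
$$\Gamma^y(g)\preceq\Sigma^y\quad\text{and}\quad g(x)g(x)^\top\preceq km^2\Sigma^y\qquad\text{for all }x,y. \tag{9}$$

Whether or not those events hold, part 1 gives
$$\mathbb E\big[\mathsf N((\Sigma^q)')\mid\text{past}\big]\le13\sqrt2\,K\epsilon+\tfrac12\mathsf N(\Sigma^q).$$
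The initial value is $k\omega=1600kK\epsilon$. After $\lceil\log_2(600k)\rceil$ steps, we thus have $\mathbb E\,\mathsf N(\Sigma^q)\le40K\epsilon=R/2$.

Call such a run an *attempt*, and accept it if $\mathsf N(\Sigma^q)\le R$. The algorithm can check this condition. By Markov's inequality, each attempt is accepted with conditional probability at least $1/2$.

**All label distributions at once.** Run $\nu=\lceil k\log k\rceil$ rounds of (T3) on $[k]$, with $\theta=1$ and $B=2k$. In round $t$, set $q_t=(\pi_t+\mathbf u)/2$ and repeat attempts at $q_t$ until one is accepted. Let $g_t$ and $\Sigma_t^y$ be its output. Define the costs
$$c_t(y)=\frac1R\sum_i\frac{(\Sigma_t^y)_{ii}}{\sqrt{(\Sigma_t^{q_t})_{ii}}}.$$
Acceptance means that $\langle q_t,c_t\rangle\le1$. Hence $c_t\le2k$ and $\langle\pi_t,c_t\rangle\le2$. By (T3), $\nu^{-1}\sum_tc_t(y)\le2e$ for every $y$.

By Cauchy–Schwarz, $\mathsf N(\Sigma_t^q)\le R\sqrt{\langle q,c_t\rangle}$ for every $q\in\Delta$. The map $g\mapsto\mathsf N(\Gamma^q(g))$ is convex, since it is a sum of seminorms of affine functions of $g$. By (9), the average $\bar g=\nu^{-1}\sum_tg_t$ satisfies
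$$\sup_{q\in\Delta}\mathsf N(\Gamma^q(\bar g))\le\sqrt{2e}\,R\le\tfrac52R,\qquad\sup_x\|\bar g(x)\|_1\le\sqrt k\,mR. \tag{10}$$
Taking $q=e_y$ gives $\|e_y-P_y\bar g\|_1\le5R/(2\omega)=1/8$.

**Conversion to a classifier.** Put $g=\mathbf u+(I-\mathbf u\mathbf 1^\top)\bar g$. Then $\mathbf 1^\top g=1$ and $e_y-P_yg=(I-\mathbf u\mathbf 1^\top)(e_y-P_y\bar g)$. Since $\|I-\mathbf u\mathbf 1^\top\|_{1\to1}\le2$, we get
$$\|I-M_g\|_{1\to1}\le\tfrac14,\qquad\|M_g^{-1}\|_{1\to1}\le\tfrac43.$$
Multiplying a random vector by a matrix increases the sum of its coordinate standard deviations by at most the $1\to1$ norm of the matrix. By (10), for every $q$,
$$\sum_i\sqrt{\mathrm{Var}_{P_q}\big((M_g^{-1}g)_i\big)}\le\tfrac{20}3R\sqrt m.$$

Let $\alpha=1/(2k^{3/2}mR)$, which is at most one by (T5). Put $U=\alpha I+(1-\alpha)\mathbf u\mathbf 1^\top$ and
$$h_0=Ug=\mathbf u+\alpha(g-\mathbf u).$$
By (10), $h_0$ takes values in $\Delta$. Since $M_{h_0}^{-1}h_0=M_g^{-1}g$, we have $V_1(h_0)\le(20R/3)^2m$. This has the form $Cm\epsilon^2$, and it is at most $m$ because $R\le1/20$. Finally,
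$$\sigma_{\min}(M_{h_0})\ge\frac{3\alpha}{4\sqrt k}\ge\frac1{k^2m}.$$

**Resources.** Allow $4\nu+\lceil8\log(2/\delta)\rceil$ attempts in total. By Hoeffding's inequality, they suffice except with probability $\delta/2$. The total number of steps is then $O(k\log^2(k/\delta))$. Choose $\delta'$ to be $\delta/2$ divided by this number, so that (9) holds throughout except with probability $\delta/2$.

Lemma 3 gives the stated sample count. One evaluation of $h_0$ uses $\tilde O(km^2)$ calls to $A$. Training consists of polynomially many function evaluations and operations on $k\times k$ matrices. ∎

### A.5 Proof of Theorem 2

It suffices to prove the bound with $1+O(\eta)$ for $\eta\le1/30$, and then to rescale $\eta$.

Write $|v|_p=\|\mathrm{diag}(p)^{-1}v\|$, and let $H$ be the orthogonal projection onto $p^\perp$. For a matrix $B$, put
$$\|B\|_0=\sup\{|Bv|_p:\ \mathbf 1^\top v=0,\ |v|_p\le1\}=\|\mathrm{diag}(p)^{-1}B\,\mathrm{diag}(p)H\|_{\mathrm{op}}.$$

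**One trial.** Fix $q\in\Delta$ with $q\ge\eta\mathbf u$. In the setting of Lemma 2, take
$$\lambda=(1+\eta)m,\qquad b=\sqrt{2\log(2k/\eta)},\qquad\sigma=\epsilon/\eta^2,$$
$$s=\sigma p,\qquad L=\sigma\,\mathrm{diag}(p)H,\qquad a_0=(1-\eta)q+\eta p.$$
For small $c$ we have $(b+2)\sigma\le\eta$. The assumptions of Lemma 2 then hold, with $a^-\ge(1-\eta)q$. Moreover $a(z)\in\Delta$ on $Z$, because $\mathbf 1^\top L=0$.

Put $r=(b+1)\sigma$ and $\phi_i(z)=\langle L_i,z\rangle/(rp_i)$, which lies in $[-1,1]$ on $Z$. If $|\xi|\ge m$, run $A$ on $m$ random points of $\xi$ and set
$$T_i=\mathrm{clip}\Big(\frac{\hat q_{A,i}-a_{0,i}}{rp_i}\Big).$$
Otherwise set $T_i=0$.

Since $\|v\|_1\le|v|_p$, (T5) gives $m\ge1/(64\epsilon^2)$. For small $c$, the Poisson tail bound then yields $\Pr(|\xi_z|<m)\le e^{-\eta^2m/4}\le\eta^5/k$. Clipping does not increase the error on $Z$, so
$$r^2\sum_i\beta_i\le\epsilon^2+k\sigma^2\cdot\frac{\eta^5}k=(1+\eta)\epsilon^2.$$

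Apply Lemma 2 to each coordinate with $\tau=\eta\epsilon^2/(kr^2)=\eta^5/(k(b+1)^2)$. Define
$$G_i=\lambda rp_iu_i,\qquad J=M_G,\qquad c(y)=\frac{P_y|G|_p^2}{m\epsilon^2},\qquad\bar\chi=\int\chi\,d\gamma\in[1-\eta,1].$$
Summing (3) and (4) over the coordinates gives
$$\mathbb E\langle q,c\rangle\le\frac{(1+\eta)(1+2\eta)}{1-\eta}\le1+5\eta,\qquad\mathbb E\|J-\bar\chi I\|_0^2\le\frac{11\epsilon^2}{\sigma^2}=11\eta^4.$$
By Markov's inequality, with probability at least $\eta-11\eta^2\ge\eta/2$,
$$\langle q,c\rangle\le1+7\eta\qquad\text{and}\qquad\|J-I\|_0\le2\eta. \tag{11}$$

**Validation.** Pointwise, we have $|G_i|/p_i\le4m$ and $|G|_p^2/(m\epsilon^2)\le16km(b+1)^2/\eta^4$. Also $\mathrm{Var}_{P_y}(G_i/p_i)\le mc(y)$. By Bernstein's inequality, $m\,\mathrm{poly}(k,1/\eta)\log(2/\delta')$ fresh samples per class give empirical versions $\hat c$ and $\hat J$ such that, with probability at least $1-\delta'$,
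$$|\hat c(y)-c(y)|\le\eta(1+c(y)),\qquad|(\hat J-J)e_y|_p\le\eta^2\sqrt{\frac{1+c(y)}k}\qquad\text{for all }y. \tag{12}$$

Assume (12). Whenever $\langle q,c\rangle\le2$, we have $c\le2k/\eta$, and therefore
$$\|\hat J-J\|_0\le\Big(\sum_yp_y^2\,|(\hat J-J)e_y|_p^2\Big)^{1/2}\le\eta.$$
Accept the trial if $\langle q,\hat c\rangle\le1+10\eta$ and $\|\hat J-I\|_0\le3\eta$. Every trial satisfying (11) is accepted. Every accepted trial satisfies
$$c\le\frac{\hat c+\eta}{1-\eta},\qquad\langle q,c\rangle\le2,\qquad\hat c\le\frac{2k}\eta,\qquad\|J-I\|_0\le4\eta.$$

**All label distributions at once.** Run (T3) with $\theta=\eta$, $B=2k/\eta$ and $\nu=\lceil B\log k/\eta^2\rceil$. In round $t$, repeat trials at $q_t=(1-\eta)\pi_t+\eta\mathbf u$ until one is accepted, and use its $\hat c$ as the cost.

A budget of $O((\nu+\log(1/\delta))/\eta)$ trials suffices except with probability $\delta/2$. Choose $\delta'$ so that (12) holds in all of them except with probability $\delta/2$.

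Each round has $\langle\pi_t,\hat c_t\rangle\le1+O(\eta)$. By (T3) and convexity, the average $\bar G$ of the accepted functions satisfies
$$\sup_{q\in\Delta}P_q|\bar G|_p^2\le(1+O(\eta))\,m\epsilon^2,\qquad\|M_{\bar G}-I\|_0\le4\eta.$$

The matrix $H'=\mathrm{diag}(p)H\,\mathrm{diag}(p)^{-1}$ is the orthogonal projection, for the norm $|\cdot|_p$, onto the vectors with sum zero. Put $g=p+H'\bar G$. Then $\mathbf 1^\top g=1$, $\mathbf 1^\top M_g=\mathbf 1^\top$ and $\|M_g-I\|_0\le4\eta$. Hence $M_g$ is invertible, with $\|M_g^{-1}\|_0\le(1-4\eta)^{-1}$.

The vector $g-P_qg$ has sum zero, so
$$P_q\big|M_g^{-1}(g-P_qg)\big|_p^2\le(1+O(\eta))\,m\epsilon^2\qquad\text{for all }q\in\Delta.$$
Finally, $g$ has a known uniform bound. As in Appendix A.4, $h_0=\mathbf u+\alpha(g-\mathbf u)$ is a soft classifier for a small enough $\alpha>0$, and $M_{h_0}^{-1}h_0=M_g^{-1}g$. ∎

### A.6 Proof of Corollary 1

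We follow the decomposition of Azizzadenesheli et al. (2019). Let $\mathcal L_{n'}$ be the empirical loss with the true weights, and let $\hat p$ be the label frequencies of the $n'$ samples. Optimality of $\hat h_{\hat w}$ gives
$$\mathcal L(\hat h_{\hat w})-\mathcal L(h^*)\le\sup_{h\in\mathcal H}\big(\mathcal L(h)-\mathcal L_{n'}(h)\big)+\big(\mathcal L_{n'}(h^*)-\mathcal L(h^*)\big)+\sum_y\hat p_y|\hat w_y-w_y|.$$
Condition on $\hat w$. By symmetrization, the first term has expectation at most $2\mathcal R_{n'}(\mathcal G)$. The second has expectation zero, and the third has expectation $\|\hat q-q\|_1$.

Now apply Theorem 1 and Lemma 1. Their failure events have total probability at most $2\delta$, and the excess risk is always at most one. ∎

### A.7 Proof of Theorem 3

We prove the bound with $13\eta$ and then rescale $\eta$.

Let $\mathcal Q\subset\Delta$ be an $\ell_1$ net of radius $\eta/(m+1)$, with $|\mathcal Q|\le(3(m+1)/\eta)^k$. The expected risk of a procedure involves $m$ target samples and one test point. Moving $q$ to the net therefore changes it by at most $\eta/2$.

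Set
$$\Psi=2k(m+1),\qquad\tau=\frac\eta\Psi,\qquad\alpha=\frac\eta{\Psi^2},\qquad\nu=\Big\lceil\frac{k\Psi^2+2\log|\mathcal Q|}{\eta^2}\Big\rceil.$$
Let $\bar P=P_{\mathbf u}$ and $f_y^*=k^{-1}dP_y/d\bar P\in[0,1]$. Over $\nu$ rounds, we maintain a function $f:\mathcal X\to[\tau,1]^k$, initially $\mathbf 1$, and a distribution $\pi$ on $\mathcal Q$, initially uniform.

**The surrogate model.** In each round, put $\mu_y=\bar Pf_y$ and $\tilde P_y=f_y\bar P/\mu_y$. Rejection sampling draws exactly from $\tilde P_y$, using at most $1/\tau$ source samples on average.

With polynomially many fresh samples, compute $\hat\mu>0$ such that $\max_y|\log(\hat\mu_y/\mu_y)|\le\eta/(2m+2)$ with probability at least $1-\eta$. Define the black box by $h_0(x)_y\propto p_yf_y(x)/\hat\mu_y$.

Draw a fresh source sample and fresh coins for $A$. For labeled points $(x_j,y_j)_{j=0}^m$, run both rule (2) and $A$ on $x_1,\dots,x_m$, and set
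$$\varphi=\ell(y_0,\hat h(x_0))-\ell(y_0,\hat h_A(x_0))\in[-1,1].$$
Let $d(q)$ be the mean of $\varphi$ when the points are i.i.d. with label distribution $q$ and class conditionals $P_y$. Define $\tilde d(q)$ in the same way with $\tilde P_y$.

For every $x_0,\dots,x_m$, rule (2) chooses the action $a$ that minimizes
$$\sum_q\pi(q)\sum_yq_y\frac{f_y(x_0)}{\hat\mu_y}\,\ell(y,a)\prod_{j=1}^m\Big(\sum_{y'}q_{y'}\frac{f_{y'}(x_j)}{\hat\mu_{y'}}\Big).$$
With $\mu$ in place of $\hat\mu$, the integral of this expression against $\bar P^{m+1}$ is the surrogate risk averaged over $\pi$. When $\hat\mu$ is accurate, the replacement changes the expression by a factor between $e^{-\eta/2}$ and $e^{\eta/2}$. Therefore
$$\mathbb E\langle\pi,\tilde d\rangle\le(e^\eta-1)+\eta\le3\eta. \tag{13}$$

**Updating the black box.** Draw $q\sim\pi$, and draw $j$ uniformly from $\{0,\dots,m\}$. Draw the points before position $j$ from the true model and those after it from the surrogate, both with label distribution $q$. Let $\varphi_j(x,y)$ be the value of $\varphi$ with $(x,y)$ in position $j$. Draw $\tilde X_y\sim\tilde P_y$ for each $y$, and set
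$$\psi_y(x)=k(m+1)\,q_y\big(\varphi_j(x,y)-\varphi_j(\tilde X_y,y)\big).$$
Then $\|\psi(x)\|_1\le\Psi$.

Averaged over $\tilde X_y$, the quantity $\bar P(\psi_yf_y)$ is zero. The quantity $\bar P(\psi_yf_y^*)$ averages to $(m+1)q_y(P_y-\tilde P_y)\varphi_j(\cdot,y)$. Summing over $y$ and averaging over $j$ produces a telescoping sum. Hence, averaged over all draws in this update,
$$\mathbb E\,\bar P\langle\psi,f^*-f\rangle=\langle\pi,d-\tilde d\rangle. \tag{14}$$

Replace $f(x)$ by the projection of $f(x)+\alpha\psi(x)$ onto $[\tau,1]^k$. Let $f'=\max(f^*,\tau)$ coordinatewise. Expanding $\|f_{t+1}(x)-f'(x)\|^2$ and summing over the rounds gives, for every $x$,
$$\frac1\nu\sum_t\langle\psi_t,f^*-f_t\rangle\le\frac k{2\alpha\nu}+\frac{\alpha\Psi^2}2+\tau\Psi\le2\eta.$$
Together with (13) and (14), this yields $\nu^{-1}\sum_t\mathbb E\langle\pi_t,d_t\rangle\le5\eta$.

**Updating the prior.** In each round, draw $m+1$ fresh points per class. For every $q\in\mathcal Q$, use these points to form a true sample with label distribution $q$, and let $c_t(q)=1+\varphi\in[0,2]$ on that sample. Its conditional mean is $1+d_t(q)$.

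Update $\pi$ by (T3) with $\theta=\eta$ and $B=2$. Taking expectations gives, for every $q\in\mathcal Q$,
$$1+\frac1\nu\sum_t\mathbb E\,d_t(q)\le\eta+(1+\eta)(1+5\eta)\le1+12\eta.$$
Output the pair $(h_0,\pi)$ of a uniformly random round. Its expected risk exceeds that of $A$ by at most $12\eta$ on $\mathcal Q$, and hence by at most $13\eta$ on $\Delta$.

**Resources.** The number of rounds and the number of source samples per round are polynomial in $k$, $n$, $m$ and $1/\eta$. Once the black box values at the stored points are recorded, computing $f_{t+1}(x)$ from $f_t(x)$ takes one run of $A$ and one sum over $\mathcal Q$. This gives the stated running time. ∎
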